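# Which Equilibrium Do Bidders Learn? Price Selection by Neural Pseudogradient Ascent with Histogram Networks in Split-Award Auctions

Claude

*Autonomous unpublished manuscript*

Auctions of several items often have many Bayes-Nash equilibria, so an algorithm that learns one also makes a choice. Bichler et al. (2020) observed that Neural Pseudogradient Ascent (NPGA) approaches the payoff-dominant equilibrium of a split-award auction, and conjectured that such equilibria have large basins of attraction. We determine the price that NPGA selects in this auction, for any number of symmetric suppliers with strong diseconomies of scale who share a histogram network. The result holds with high probability for small perturbations and steps, from an open set of initial bids that includes truthful bidding. For a range of output layers, the learned price is an explicit function of one number γ, the regression slope of the perturbation of the one-lot bid on that of the two-lot bid. If γ ≤ 1, as with independent outputs, NPGA selects the payoff-dominant pooling price, up to the resolution of the network. For larger γ it can select any of an interval of payoff-dominated equilibria, and we give the exact threshold. For a further range of output layers, prices grow without bound. All these networks represent the same bid functions.

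*Key words*: equilibrium learning, equilibrium selection, split-award auctions, evolutionary strategies

## 1. Introduction

Numerical equilibrium solvers are most useful in auctions that theory cannot solve. Such auctions typically sell several items and have many equilibria. To read the output of a solver as a prediction, one needs to know which equilibrium it returns and why.

Bichler et al. (2020) introduced NPGA, which trains bid functions in self-play by randomly perturbing their parameters. One of their test cases is the split-award procurement auction of Anton and Yao (1992). It has a continuum of efficient equilibria, in each of which all cost types ask the same price for one lot. NPGA ended closest to the highest of these prices in all forty runs. The authors conjectured that gradient dynamics tend to reach payoff-dominant equilibria. Their theorem does not address this, since it assumes both a concave game and convergence.

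The difficulty is that the price is held in place by two-lot bids that never win. These bids receive feedback only when a rare perturbation makes them win. Selection is therefore decided by comparing small probabilities.

### 1.1. Contributions

We study $n\ge2$ suppliers competing for $n$ lots, each able to supply two. Two lots cost $v\in[v_L,v_H]$, drawn i.i.d., and one lot costs $Cv$, where $2Cv_H<v_L$. The suppliers share a network that sorts costs into $K$ cells and has a linear output layer. Let $\sigma^2\Sigma$ be the covariance that NPGA's perturbations induce on the one-lot bid $s$ and the two-lot bid $p$, and put $\gamma=\Sigma_{sp}/\Sigma_{pp}$.

Suppose that $0\le\Sigma_{sp}<\Sigma_{ss}$ and that perturbations and steps are small. Start from an open set of bids that contains truthful bidding and borders every pooling price. We prove that, with high probability, the one-lot bids of all types enter a small neighborhood of a single price and stay there forever. As $K\to\infty$, that price tends to

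$$
y^*(\gamma)=\begin{cases}(1-C)v_L,&\gamma\le1,\\[2pt] \min\Big\{(1-C)v_L,\ \dfrac{\gamma-C}{2\gamma-1}\,v_H\Big\},&\gamma>1.\end{cases}\tag{1}
$$

The payoff-dominant pooling price is $(1-C)v_L$. Hence (1) proves the conjectured selection of prices in this model for $\gamma\le1$, whatever the shape of the prior. It also shows that the conjecture cannot hold independently of the parametrization. If instead $\Sigma_{sp}>2\Sigma_{ss}$, we show that prices diverge.

The results concern the sampled algorithm with plain gradient steps, and assume neither concavity nor convergence. They do not cover trained hidden layers, Adam, separate networks for each supplier, or the remaining values of $\Sigma$. The perturbations must be small given $K$.

### 1.2. Outline

Section 2 describes the auction and the algorithm, and Section 3 reviews earlier work. Section 4 states and proves the main theorem. Section 5 draws its consequences, and Section 6 concludes. Four technical lemmas are proved in the appendix.

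## 2. Preliminaries

A buyer needs $n\ge 2$ identical lots from $n$ risk-neutral suppliers, each of whom can deliver at most two. Types are i.i.d. with a distribution function $F$ that is continuous and strictly increasing on its support $[v_L,v_H]$. Type $v$ has cost $Cv$ for one lot and $v$ for two. We assume strong diseconomies of scale:

$$0<2Cv_H<v_L.\tag{2}$$

Each supplier asks a price $s\in\mathbb R$ for one lot and $p\in\mathbb R$ for two. The buyer chooses the cheapest allocation and pays the asked prices, breaking ties in favor of the *equal split* of one lot each. By (2), the equal split is always efficient. The case $n=2$ is the auction of Anton and Yao (1992). We write $z=p-s$ for the price of the second lot.

A strategy profile is an *ex-interim $\epsilon$-Bayes-Nash equilibrium* ($\epsilon$-BNE) if no type of any supplier can gain more than $\epsilon$ by deviating. Let $y^+=(1-C)v_L$. For every $y\in[Cv_H,y^+]$, the constant bid $s=z=y$ is a BNE, called a *pooling equilibrium*. Indeed, a deviator receives at most $y$ for one lot and $2y$ for two, and $2y-v\le y-Cv$. A pooled price above $y^+$ is not sustainable, because low types would undercut it with a two-lot bid. As in Bichler et al. (2020), we call $y^+$ the *payoff-dominant* price.

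**Definition 1 (Histogram network).** Divide $[v_L,v_H]$ into $K\ge2$ intervals of equal probability, called cells, and fix an invertible $2\times2$ matrix $M$. The network has parameters $\theta_1,\dots,\theta_K\in\mathbb R^2$ and bids $(s_k,p_k)^T=M\theta_k$ on cell $k$.

These networks are linear in their parameters, and hence convex in the sense used in the analysis of Bichler et al. (2020). The set of representable bid functions does not depend on $M$. Let $v_1<\dots<v_K$ be the mean types of the cells, and put $c_k=Cv_k$ and $w_k=(1-C)v_k$.

All suppliers share the network. In iteration $t$, NPGA draws a batch of type profiles and perturbations $\varepsilon_1,\dots,\varepsilon_P\sim\mathcal N(0,\sigma^2I)$. Let $\varphi_i$ be the batch-average change in one supplier's payoff when she alone uses $\theta^t+\varepsilon_i$. The update is

$$\theta^{t+1}=\theta^t+\frac{\eta_t}{\sigma^2P}\sum_{i=1}^P\varphi_i\varepsilon_i .$$

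The population size $P$ and the batch size are arbitrary. We measure time by $\tau_t=\sum_{i<t}\eta_i/K$.

Let $\Sigma=MM^T$ and $\gamma=\Sigma_{sp}/\Sigma_{pp}$. The perturbation of $(s,z)$ has covariance $\sigma^2\Gamma$, where

$$\Gamma=\begin{pmatrix}A&-B\\-B&D\end{pmatrix},\qquad A=\Sigma_{ss},\quad B=\Sigma_{ss}-\Sigma_{sp},\quad D=\Sigma_{ss}-2\Sigma_{sp}+\Sigma_{pp}.$$

Put $\Delta=AD-B^2>0$. The condition $0\le\Sigma_{sp}<\Sigma_{ss}$ reads $0<B\le A$, and $\gamma-1=(B-D)/\Sigma_{pp}$.

The *state* is $x=(s_k,z_k)_{k\le K}$. Its highest one-lot bid, its *gap* and its *levels* are

$$y=\max_ks_k,\qquad g=\min_kz_k-y,\qquad m_k=\frac{Bs_k+Az_k}{A+B}.$$

If $g>0$, every type profile leads to the equal split.

**Definition 2 (Admissible start).** Let $0<B\le A$. A state is *admissible* if $g>0$ and

$$Bs_k+A\min\{z_k,w_1\}>(A+B)c_K\ \text{ for all }k,\qquad By+Az_1<(A+B)w_1.\tag{3}$$

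The admissible states form an open set. It contains the truthful bids $(s_k,z_k)=(c_k,w_k)$, since $Bc_1+Aw_1\ge(A+B)v_1/2$ and $c_K<v_1/2<w_1$. It also contains every pooling equilibrium after a small increase of $z$.

## 3. Related Literature

### 3.1. Equilibrium Learning in Auctions

Bichler et al. (2023) show that monotonicity and the Minty condition fail already in the first-price auction. Bichler, Hierhager and Höhener (2026) nevertheless prove global last-iterate convergence of symmetric gradient play, in function space and on grids, for a class that includes first-price and unit-demand pay-as-bid auctions. This is the closest convergence result, and we too use barrier arguments. In their games, bids are scalar and the stationary strategy is unique, so the question of selection does not arise.

Ahunbay et al. (2026) and Bürgermeister et al. (2026) study gradient learning in single-item first-price auctions. Brânzei et al. (2023) study learning and collusion in uniform-price auctions.

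### 3.2. Equilibrium Selection

Anton and Yao (1992) and Kokott et al. (2019) characterize equilibria of split-award auctions. For complete information, Bernheim and Whinston (1986) select equilibria of menu auctions by requiring losing bids to be truthful, and Milgrom and Mollner (2018) give a related refinement. For $\gamma\le1$, NPGA produces a weak form of truthfulness: the cheapest second-lot offer approaches the lowest second-lot cost.

Selection by small noise goes back to Nash (1953) and Selten (1975). Bergin and Lipman (1996) showed that the outcome of evolutionary selection depends on how the noise is specified. Wang and Wu (2026) show how exploration rules steer hypothesis-testing learners in finite Markov games. Our result is in this spirit, but the noise is that of an existing algorithm and does not depend on the state. We know of no earlier theorem that identifies the equilibrium learned in the split-award auction with private costs.

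## 4. Price Selection by Neural Pseudogradient Ascent

### 4.1. The Selected Price

For $\gamma>1$ let $\hat y=(\gamma-C)v_K/(2\gamma-1)$, which lies strictly between $v_K/2$ and $w_K$. Define $y_K=w_1$ if $\gamma\le1$, and $y_K=\min\{w_1,\hat y\}$ if $\gamma>1$. Then $y_K\to y^*(\gamma)$ as $K\to\infty$.

**Theorem 1.** *Assume (2). Fix a histogram network with $0\le\Sigma_{sp}<\Sigma_{ss}$, an admissible start and $\epsilon>0$. For every sufficiently small $\sigma>0$ there are $T,\bar\eta>0$ with the following property. If $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2\le\bar\eta$, then with probability at least $1-\epsilon$:*

*(a) The gap is positive in every iteration.*

*(b) We have $|s_k^t-y_K|\le\epsilon$ for all $k$ and all $t$ with $\tau_t\ge T$.*

*(c) The learned profile is an ex-interim $(3\epsilon+v_1-v_L)$-BNE in each of the following cases:*

- *for all $\tau_t\ge T$, if $y_K<w_1$;*
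- *for $T\le\tau_t\le e^{\kappa/\sigma^2}$, if $\gamma\le1$ and all initial levels are at most $w_1$. Here $\kappa>0$ does not depend on $\sigma$.*

*For $\gamma\le1$, both $T$ and $1/\bar\eta$ can be taken polynomial in $1/\sigma$.*

**Proposition 1.** *Fix a histogram network with $\Sigma_{sp}>2\Sigma_{ss}$, a start with $g>0$ and $\epsilon>0$. For sufficiently small $\sigma$, and steps with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2$ sufficiently small, the following holds with probability at least $1-\epsilon$. The gap stays positive, and $s_k^t\to\infty$ for every $k$.*

Below, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the auction, the network and the start. The symbol $o(\cdot)$ refers to $\sigma\to0$ with all other constants fixed, uniformly over the states considered.

### 4.2. The Pseudogradient

Fix a cell $k$ and the cells of the $n-1$ rivals. Let $s'$ be the rivals' highest one-lot price and $z'$ their lowest second-lot price. Put

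$$a=z'-s_k,\qquad b=z_k-s'.$$

We write $\langle\cdot\rangle$ for the expectation over the rivals' cells. Each profile of cells has probability $K^{1-n}=\Omega(1)$. The smallest possible values of $a$ and $b$ are $a_k=\min_lz_l-s_k$ and $b_k=z_k-y$. Both are at least $g$.

Let $(X,Y)\sim\mathcal N(0,\sigma^2\Gamma)$ have density $\phi$ and marginal densities $\psi_A,\psi_D$. Define

$$P_1=\Pr(X<a,\ Y>-b),\qquad P_2=\Pr(Y<-b,\ X+Y<a-b),$$

$$q_{01}=\int_0^\infty\!\phi(a,-b+u)\,du,\quad q_{12}=\int_0^\infty\!\phi(a-u,-b)\,du,\quad q_{02}=\int_0^\infty\!\phi(a+u,-b-u)\,du.$$

Here $P_i$ is the probability that the perturbed bid wins $i$ lots, and $q_{ij}$ is the density on the boundary between winning $i$ and $j$ lots.

**Lemma 1.** *If $g\ge0$, the expected update of the state is $(\eta_t/K)V(x)$, where $V_k=\Gamma(S_k,Z_k)^T$ and*

$$
\begin{aligned}
S_k&=\big\langle P_1+P_2-(z'-c_k)q_{01}-(s'+z'-v_k)q_{02}\big\rangle,\\
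Z_k&=\big\langle P_2+(w_k-s')q_{12}-(s'+z'-v_k)q_{02}\big\rangle.
\end{aligned}\tag{4}
$$

The mean dynamics $\dot x=V(x)$ therefore satisfy

$$\dot s_k=AS_k-BZ_k,\qquad \dot z_k=-BS_k+DZ_k,\qquad \dot m_k=\frac{\Delta Z_k}{A+B},\qquad D\dot s_k+B\dot z_k=\Delta S_k.\tag{5}$$

The last two terms of $Z_k$ decide the selection. The first of them raises a two-lot bid that would replace a more profitable one-lot award. The second reflects competition with the rivals' two-lot bids.

In the setting of Theorem 1, fix $\mu>0$ such that $y_K\ge c_K+3\mu$ and the first condition in (3) holds initially with $c_K+3\mu$ in place of $c_K$. For a large constant $R$, call a state *regular* if all $|s_k|=O(1)$, $\min_kz_k\ge c_K+\mu$ and $R\sigma\le g=O(1)$.

**Lemma 2.** *Let $0<B\le A$. At regular states the following hold, with implied constants independent of $R$.*

*(i) For every rival profile and every $b_0=O(1)$ with $g\le b_0\le b$,*

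$$q_{12}\le\psi_D(b_0),\qquad P_2=O(\sigma)\psi_D(b_0),\qquad |s'+z'-v_k|\,q_{02}=O(1/R)\min\{\psi_A(a_k),\psi_D(b_0)\}.$$

*(ii) We have $S_k=1+O(\psi_A(a_k))$ and $S_k\le1+O(\psi_A(g)/R)$. If $s_k=y$, then $S_k\le1-\Omega(\psi_A(g))$.*

*(iii) Suppose that $\gamma\le1$ and that cell $k$ has the smallest $z_k$ or the smallest $m_k$. Then some rival profile has $s'=y$ and $q_{12}\ge\psi_D(b_k)/2$.*

In particular, for $b_0=O(1)$ with $g\le b_0\le b_k$,

$$|Z_k|=O(\psi_D(b_0)),\qquad Z_k\ge\langle(w_k-s')q_{12}\rangle-O(1/R)\min\{\psi_A(g),\psi_D(b_0)\}.\tag{6}$$

The next lemma handles the sampling noise.

**Lemma 3.** *For a constant $\Lambda$, let $\mathcal R$ be one of the convex sets $\{g\ge0,\ \max_k|s_k|\le\Lambda\}$ and $\{\Lambda g\ge1+\|x\|\}$. On $\mathcal R$, the field $V$ is bounded and Lipschitz with constants $\sigma^{-O(1)}$.*

*If $\sum_t\eta_t^2\le\epsilon\zeta^2\sigma^{O(1)}$, then with probability at least $1-\epsilon$ there is a piecewise linear path $\hat x$, starting at $x^0$, with the following property. For every $t$ before the iterates first leave $\mathcal R$, the path has velocity $V(x^t)$ on $[\tau_t,\tau_{t+1}]$ and stays there within $\zeta$ of both $x^t$ and $x^{t+1}$.*

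We use Lemma 3 as follows. Our Lyapunov functions are built from minima and maxima of affine functions. At almost every time, the derivative of such a function along a Lipschitz path equals that of any active affine piece.

We prove each sign condition for $\dot x=V(x)$ with a margin that is uniform over the region considered. The velocity of $\hat x$ differs from $V(\hat x)$ by at most $\zeta\sigma^{-O(1)}$. For small $\zeta$, the same sign conditions therefore hold along $\hat x$. They keep $\hat x$ at distance more than $\zeta$ from the complement of $\mathcal R$, so by induction the iterates never leave $\mathcal R$. If the margins are polynomial in $\sigma$, then so is $\bar\eta$.

### 4.3. The Case γ ≤ 1

*Proof of Theorem 1(a),(b) for $\gamma\le1$.* Here $B\le\min\{A,D\}$. We choose constants in the following order:

1. a small $\delta>0$;
2. $R$ much larger than $1/\delta$;
3. $\delta'\ll\delta$ such that $\delta'\psi_D(g)\le\psi_A(g)/R$ for $0\le g\le2R\sigma$.

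The last condition does not depend on $\sigma$. Put $g_\sigma=\sigma\sqrt{6\max\{A,D\}\log(1/\sigma)}$. Both $\psi_A$ and $\psi_D$ are $o(1)$ beyond $g_\sigma$, and at least $\sigma^{O(1)}$ on $[0,2g_\sigma]$. At any fixed positive argument they are exponentially small.

**Step 1: Closing the gap.** While $g\ge g_\sigma$, Lemma 2 gives $(\dot s_k,\dot z_k)=(A,-B)+o(1)$, and so $\dot g=-(A+B)+o(1)$. Thus $g$ reaches $g_\sigma$ in time $O(1)$. Motion with velocity $(A,-B)$ does not reduce the slack in either condition of (3), so both conditions persist up to $o(1)$. Restart the clock at this time.

**Step 2: Two barriers.** Let $z_0=w_1-\delta$ and

$$\chi(u)=\min\Big\{\frac ABu,\ \frac BDu,\ \frac{2B\delta}D\Big\}.$$

Since $A/B>B/D$, the three pieces are active on $u\le0$, on $0\le u\le2\delta$ and on $u\ge2\delta$, respectively. Define

$$L_0=\min_k\{s_k+\chi(z_k-z_0)\},\qquad U_0=\max\Big\{m_1,\ \frac{By+Az_1}{A+B}-\delta'\Big\},\qquad W=\sum_k\min\{m_k,w_1+1\},$$

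and set $L=L_0+\sigma^2W$ and $U=U_0-\delta'^2W$. Consider the region

$$\mathcal D=\big\{R\sigma\le g\le2g_\sigma,\quad L\ge\min\{L(0),w_1-3\delta\}-\delta,\quad U\le w_1+3\delta'\big\}.$$

For $g\ge0$, the definitions give

$$z_k\ge m_k\ge\frac{BL_0+Az_0}{A+B},\qquad L_0-2\delta\le s_k\le y\le U_0+\delta'.\tag{7}$$

Because $\chi(z_k-z_0)\ge(A/B)\min\{z_k-w_1,0\}$, condition (3) yields $BL_0(0)+Aw_1\ge(A+B)(c_K+2\mu)$. Also, $W$ is bounded above. It follows that on $\mathcal D$ all levels are at least $c_K+\mu$, that $0\le W=O(1)$, and that

$$y\le w_1+O(\delta').$$

So all states in $\mathcal D$ are regular, and $w_k-y=\Omega(1)$ for $k\ge2$. Moreover $U(0)\le w_1$ by (3).

We already know that $\dot g<0$ for $g\ge g_\sigma$. The next three steps establish the remaining sign conditions on $\mathcal D$. Throughout, $j$ is a cell with $s_j=y$, and $l$ is a cell with the smallest $z_l$.

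**Step 3: $\dot g>0$ when $g\le2R\sigma$.** By (6) and the choice of $\delta'$, every $Z_k$ is at least $-O(\psi_A(g)/R)$. Lemma 2(ii) then gives

$$\dot g=-BS_l+DZ_l-AS_j+BZ_j\ \ge\ \Omega(\psi_A(g))-O(1).$$

The right side tends to infinity as $\sigma\to0$.

**Step 4: $\dot L\ge\sigma^{O(1)}$ when $L\le w_1-3\delta$.** In this case $L_0\le z_0-2\delta$. Let cell $k$ attain $L_0$.

Suppose first that $z_k>z_0$. Then $s_k\le L_0$, while (7) and $A\ge B$ give $z_l\ge L_0+\delta$. Hence $a_k\ge\delta$ and $S_k=1+o(1)$.

- If the second piece of $\chi$ is active, then $\dot L_0=\Delta S_k/D$ by (5).
- If the third piece is active, then $b_k\ge\delta/2$. So $Z_k=o(1)$ and $\dot L_0=A+o(1)$.

Since $\sigma^2\dot W=O(\sigma)$, we obtain $\dot L=\Omega(1)$ in both cases.

Suppose next that $z_k\le z_0$. Then $k$ has the smallest level, because the second inequality in (7) is tight for $k$. Also $y<z_0$, so $w_i-s'\ge\delta$ for every cell $i$ and every rival profile. Lemma 2(iii) and (6) give

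$$Z_k\ge\big(\Omega(\delta)-O(1/R)\big)\psi_D(b_k)\ge0,$$

and hence $\dot L_0=\Delta Z_k/B\ge0$. In the same way $Z_l\ge\Omega(\delta\psi_D(g))$, while $Z_i\ge-O(\psi_D(g)/R)$ for all $i$. As $m_l<w_1+1$, it follows that $\dot W\ge\Omega(\delta\psi_D(g))$. This proves the claim.

**Step 5: $\dot U\le-\sigma^{O(1)}$ when $U\ge w_1+2\delta'$.** Both entries of $U_0$ are at most $z_1$, so $z_1\ge w_1+2\delta'$.

We first bound $Z_1$. Rival profiles with $s'\le w_1+\delta'$ have $b\ge\delta'$ and contribute an exponentially small amount. For all other profiles, $w_1-s'<-\delta'$ and $s'+z'>2w_1>v_1$. Their only positive contribution is $P_2=O(\sigma)\psi_D(g)$. With Lemma 2(iii), this shows

$$Z_1\le o(\psi_D(g)),\qquad\text{and}\qquad Z_1\le-\Omega(\delta'\psi_D(g))\ \text{ if }l=1.\tag{8}$$

If the first entry of $U_0$ is active, then $(A+B)\dot U_0=\Delta Z_1$. Otherwise $y-s_1\ge\delta'$, so $j\ne1$ and $S_1=1+o(\psi_A(g))$. Since $w_j>y$, (6) gives $Z_j\ge-O(\psi_A(g)/R)$. By Lemma 2(ii),

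$$(A+B)\dot U_0=AB(S_j-S_1)-B^2Z_j+ADZ_1\le ADZ_1.$$

Let $W'$ be the part of $W$ that comes from cells $k\ge2$. In either case $\dot U\le\lambda Z_1-\delta'^2\dot W'$, with a positive coefficient $\lambda$ of order one.

- If $l=1$, then $\dot W'\ge-O(\psi_D(g))$, and (8) gives $\dot U\le-\Omega(\delta'\psi_D(g))$.
- If $l\ge2$, then (6) and Lemma 2(iii) give $\dot W'\ge\Omega(\psi_D(g))$, and (8) gives $\dot U\le-\Omega(\delta'^2\psi_D(g))$.

**Step 6: Conclusion.** The sign conditions keep the path in $\mathcal D$, which proves (a). By Step 4, after time $\sigma^{-O(1)}$ we have $L\ge w_1-3\delta$ forever. Then (7) gives $|s_k-w_1|=O(\delta)$ for every $k$, which proves (b). All margins are polynomial in $\sigma$. ∎

### 4.4. The Case γ > 1

*Proof of Theorem 1(a),(b) for $\gamma>1$.* Now $B>D$, and $\Delta>0$ forces $A>B$. Put

$$\varrho=B/A<1,\qquad g_0=\sigma\sqrt{2A\log(1/\sigma)},\qquad \iota=(\log(1/\sigma))^{-1/2}.$$

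As $\sigma\to0$,

$$\psi_A((1-\iota)g_0)\to\infty,\qquad\psi_A((1+\iota)g_0)\to0,\qquad\psi_D((1-2\iota)g_0)\to0.\tag{9}$$

Let $m_*=\min_km_k$, and define

$$e_k=m_*-s_k-\frac{g_0}{1+\varrho},\qquad N=\max_k|e_k|,\qquad d_k=g_0+(1+\varrho)(m_k-m_*),\qquad d_{\max}=\max_kd_k.$$

From $z_l=m_l+\varrho(m_l-s_l)$ we get, for all cells $k$ and $l$,

$$z_l-s_k=d_l+\varrho e_l+e_k.\tag{10}$$

We work in the region where $g\ge(1-2\iota)g_0$, $N\le N(0)+1$ and $c_K+\mu\le m_k\le\bar m$ for all $k$, with $\bar m$ a large constant. This region is bounded and its states are regular. The steps below show that the path never leaves it. By (6) and (9), all $Z_k$ and $\dot m_k$ are $o(1)$ there.

**Step 1: The one-lot bids pool.** If $g\le(1-\iota)g_0$, then Lemma 2(ii) gives $\dot g\ge\Omega(\psi_A(g))-O(1)>0$. Hence $g\ge(1-\iota)g_0$ at all times.

Suppose that $(1-\varrho)N\ge2\iota g_0$, and let $|e_k|=N$. If $e_k=-N$, then (10) with $m_l=m_*$ gives $g\le(1-2\iota)g_0$, which is excluded. So $e_k=N$, and (10) gives $a_k\ge(1+2\iota)g_0$. Then $S_k=1+o(1)$ and $\dot N=-A+o(1)$.

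Thus $N=o(g_0)$ from some time of order one onwards. Until then the levels move by only $o(1)$. Afterwards, for all $k$ and $l$,

$$s_k=m_*+o(1),\qquad z_l-s_k=(1+o(1))\,d_l.\tag{11}$$

**Step 2: The drift of the levels.** Define

$$r(t)=\frac{B-Dt}{(A-B)-(B-D)t}\quad\text{for }0\le t<B/D,\qquad r(t)=0\quad\text{for }t\ge B/D.$$

On $[0,B/D]$ the denominator is at least $\Delta/D$, and the derivative has the sign of $-\Delta$. So $r$ is continuous and nonincreasing, with $r(1)=\gamma-1$.

**Lemma 4.** *At states of the region that satisfy (11), $Z_k=\langle q_{12}\rangle\,(G_k+o(1))$, where*

$$G_k=w_k-m_*-r(d_{\max}/d_k)\,(2m_*+d_{\max}-v_k).$$

For fixed $\sigma$, the factor $\langle q_{12}\rangle$ is bounded away from zero on the region. Hence $\dot m_k$ has the sign of $G_k$, with a uniform margin, whenever $|G_k|$ exceeds a fixed positive constant. We use three facts:

- **(F1)** If $d_{\max}\ge(B/D)d_k$, then $G_k=w_k-m_*$.
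- **(F2)** If $m_*\le\hat y$, then $G_K\ge\hat y-m_*-O(d_K)$.
- **(F3)** If $m_k$ is the largest level, then $G_k\le\gamma(\hat y-m_*)+(\gamma-1)(\hat y-m_k)$.

Fact (F1) is immediate. The other two rest on the identity

$$w_K-m_*-(\gamma-1)(2m_*-v_K)=(2\gamma-1)(\hat y-m_*).$$

For (F2), either (F1) applies or $d_{\max}=O(d_K)$. In the latter case, $G_K$ is affine in $r\in[0,\gamma-1]$, and the bound holds at both endpoints because $w_K>\hat y$ and $2\gamma-1>1$. For (F3), use $r=\gamma-1$, $v_k\le v_K$ and $d_{\max}\ge m_k-m_*$.

By (F3), the largest level falls whenever it exceeds a suitable constant. So it never reaches $\bar m$.

**Step 3: Lower bound.** Fix a small $\delta>0$ and let

$$L=\min\{m_K,\ m_1+\delta^2,\dots,m_{K-1}+\delta^2\}.$$

Suppose that $L\le y_K-\lambda\delta^2$, where $\lambda$ is a large constant.

- If an index $k<K$ is active, then $m_k=m_*$, $d_k=g_0$ and $d_{\max}\ge\delta^2$. By (F1), $G_k\ge\delta^2$.
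- If $K$ is active, then $d_K=O(\delta^2)$. By (F2), $G_K\ge\delta^2$.

So $L$ increases in this range. Consequently the levels never fall to $c_K+\mu$, and from some time on

$$m_*\ge y_K-O(\delta^2).\tag{12}$$

**Step 4: Upper bound.** Suppose that $\hat y\le w_1$, so that $y_K=\hat y$. By (F3) and (12), the largest level falls until it is at most $\hat y+O(\delta^2)$, and it stays below this bound. By (11), all $s_k$ and all $z_k$ are then within $O(\delta^2)$ of $y_K$.

Suppose instead that $\hat y>w_1$, so that $y_K=w_1$. Once (12) holds, consider

$$L'=\min\{m_K,\ m_2+\delta,\dots,m_{K-1}+\delta\}$$

in the range $L'\le w_1+\delta+\delta^2$.

- If an index $1<k<K$ is active, then $m_k\le w_1+\delta^2$. Thus $d_k=O(\delta^2)$ by (12), while $d_{\max}\ge\delta$. By (F1), $G_k\ge w_2-w_1-\delta^2>0$.
- If $K$ is active, then $d_K=O(\delta)$. By (F2), $G_K\ge\hat y-w_1-O(\delta)>0$.

So from some time on, $m_k\ge w_1+\delta^2$ for all $k\ge2$. After that time, $m_1\ge w_1+\delta^2$ implies $m_*\ge w_1+\delta^2$. Since then $2m_*>v_1$, it also implies $G_1\le-\delta^2$. Hence $m_*\le m_1\le w_1+\delta^2$ from some later time on.

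Together with (11) and (12), this proves (b). Step 1 proves (a). ∎

### 4.5. Certification of BNE and Divergence

*Proof of Theorem 1(c).* Suppose that all $s_k$ and $z_k$ are within $\epsilon$ of $y_K$, and that $g>0$. Type $v$ then earns at least $y_K-\epsilon-Cv\ge-\epsilon$. A deviation is paid at most $y_K+\epsilon$ for one lot and $2y_K+2\epsilon$ for two. Its gain is therefore at most

$$3\epsilon+\max\{0,\ y_K-(1-C)v\}\le3\epsilon+v_1-v_L.$$

It remains to bound the $z_k$. For $y_K<w_1$, this was done in Step 4 of Section 4.4.

Let $\gamma\le1$, with all initial levels at most $w_1$. Whenever $m_k\ge w_1+\delta$, we have $b_k\ge\delta/2$, and so $|\dot m_k|\le e^{-\Omega(\delta^2/\sigma^2)}$ by (6). This bound also holds along $\hat x$, because its velocity is exactly $V$ at a state within distance $\zeta$. Hence $m_k\le w_1+2\delta$ up to time $e^{\kappa/\sigma^2}$. By Section 4.3, after time $T$ we then have

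$$s_k\le z_k=m_k+(B/A)(m_k-s_k)\le w_1+O(\delta).\qquad∎$$

*Proof of Proposition 1.* Here $-B>A$. Along the ray from $x^0$ on which every cell has velocity $(A,-B)$, the gap grows at the positive rate $-B-A$. For large $\Lambda$, the set $\mathcal R=\{\Lambda g\ge1+\|x\|\}$ therefore contains a ball of radius $\Omega(1+\tau)$ around the point of the ray at time $\tau$.

On $\mathcal R$, (4) gives

$$|S_k-1|+|Z_k|=O(g/\sigma)\,e^{-\Omega(g^2/\sigma^2)}=o(1).$$

So the path of Lemma 3 stays within $o(1)\tau$ of the ray. The iterates remain in $\mathcal R$, and $s_k^t\ge s_k^0+A\tau_t/2-\zeta\to\infty$. ∎

## 5. Results

We now read off the consequences for the conjecture. Each statement is under the hypotheses of Theorem 1 or Proposition 1.

**Result 1.** *With independent outputs ($M=I$), NPGA selects the payoff-dominant price, up to the resolution of the network, from truthful bidding and from starts arbitrarily close to each pooling equilibrium.*

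The experiment of Bichler et al. (2020) has $n=2$, $C=0.3$ and costs uniform on $[1,1.4]$. Theorem 1 gives the price $0.7+0.14/K$, against $y^+=0.7$. The truthful levels are $v_k/2\le w_1$, so part (c) applies as well.

The learned utility is $0.34+0.14/K$, slightly above the equilibrium value $0.34$. Their reported self-play utility of $0.3584$ errs in the same direction. Their runs used hidden layers and Adam, so we do not claim that the cause is the same.

**Result 2.** *Let $0\le\Sigma_{sp}<\Sigma_{ss}$. If $v_H\ge2y^+$, then $y^*(\gamma)=y^+$ for every $\gamma$. If $v_H<2y^+$, then $y^*(\gamma)=y^+$ if and only if*

$$\gamma\le\frac{y^+-Cv_H}{2y^+-v_H},$$

*and every pooling price in $(v_H/2,\ y^+]$ equals $y^*(\gamma)$ for some output layer.*

The threshold follows by solving (1). Every $\gamma\ge0$ is attained by $M=\begin{pmatrix}1&\gamma\\0&1\end{pmatrix}$, and $(\gamma-C)/(2\gamma-1)$ decreases to $1/2$ on $\gamma>1$.

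The experiment above has $v_H=2y^+$ exactly. It lies on the boundary of the region in which selection does not depend on $\gamma$. If its cost range is narrowed to $[1,1.2]$, the threshold becomes $1.7$. The choice $\gamma=3$ then selects the equilibrium with price $0.648$, which is worse for every type than the one with price $0.7$. This happens even from starts arbitrarily close to the payoff-dominant equilibrium.

**Result 3.** *If the perturbations mainly move both bids in proportion to costs, prices diverge from the truthful start.*

Indeed, take $\Sigma=(C,1)^T(C,1)+\lambda I$ with $0<\lambda<C(1-2C)/2$. Then $\Sigma_{sp}>2\Sigma_{ss}$, and Proposition 1 applies. The allocation remains efficient throughout. The network can represent a profitable undercutting bid, but each expected update moves it further from that bid.

## 6. Conclusions

In the split-award model studied here, NPGA with a shared histogram network selects a price that can be written in closed form. With independent outputs it is the payoff-dominant price, which supports the conjecture of Bichler et al. (2020). The reason is that unprofitable two-lot threats are withdrawn whenever a perturbation tests them.

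A linear change of parameters can replace this outcome by a dominated equilibrium, or by unbounded prices. In the first case the utility loss remains small, so the usual equilibrium check does not reveal the change. When a learned equilibrium is used as a prediction, the covariance of the output perturbations should therefore be reported and varied. Selection by networks that couple different types, and by suppliers who do not share a network, remains open.

## References

Ahunbay, M. Ş., W. Zheng, T. Lin. 2026. Gradient dynamics in first-price auctions: Iterative strategy elimination via cubic potentials. arXiv:2606.05108.

Anton, J. J., D. A. Yao. 1992. Coordination in split award auctions. *Quarterly Journal of Economics* 107(2), 681–707.

Benaïm, M. 1999. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68.

Bergin, J., B. L. Lipman. 1996. Evolution with state-dependent mutations. *Econometrica* 64(4), 943–956.

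Bernheim, B. D., M. D. Whinston. 1986. Menu auctions, resource allocation, and economic influence. *Quarterly Journal of Economics* 101(1), 1–31.

Bichler, M., M. Fichtl, S. Heidekrüger, N. Kohring, P. Sutterer. 2020. Learning to bid: Computing Bayesian Nash equilibrium strategies in auctions via neural pseudogradient ascent. Working paper, Technical University of Munich.

Bichler, M., P. Hierhager, J.-S. Höhener. 2026. Global last-iterate convergence of symmetric gradient play in Möbius pricing games. arXiv:2611.28897.

Bichler, M., S. B. Lunowa, M. Oberlechner, F. R. Pieroth, B. Wohlmuth. 2023. On the convergence of learning algorithms in Bayesian auction games. arXiv:2311.15398.

Brânzei, S., M. Derakhshan, N. Golrezaei, Y. Han. 2023. Learning and collusion in multi-unit auctions. arXiv:2305.17402.

Bürgermeister, J., J. Durmann, M. Bichler, M. Ş. Ahunbay, B. Pradelski, M. Scarsini. 2026. Simultaneous gradient learning in first-price auctions. arXiv:2610.38487.

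Kokott, G.-M., M. Bichler, P. Paulsen. 2019. The beauty of Dutch: Ex-post split-award auctions in procurement markets with diseconomies of scale. *European Journal of Operational Research* 278(1), 202–210.

Milgrom, P., J. Mollner. 2018. Equilibrium selection in auctions and high stakes games. *Econometrica* 86(1), 219–261.

Nash, J. 1953. Two-person cooperative games. *Econometrica* 21(1), 128–140.

Salimans, T., J. Ho, X. Chen, S. Sidor, I. Sutskever. 2017. Evolution strategies as a scalable alternative to reinforcement learning. arXiv:1703.03864.

Selten, R. 1975. Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory* 4(1), 25–55.

Wang, H., M. Wu. 2026. How learning selects equilibria and when it leads to collusion. arXiv:2610.36306.

## Appendix: Additional Proofs

**Proof of Lemma 1.** The expected pseudogradient is the gradient of the supplier's Gaussian-smoothed utility, with the rivals held fixed. This follows by differentiating the Gaussian density (Salimans et al. 2017; Bichler et al. 2020, Lemma 1).

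Cell $k$ has probability $1/K$, and costs enter payoffs linearly, so they may be replaced by their cell means. By the chain rule, the expected update of $(s_k,z_k)$ is $(\eta_t/K)\Gamma$ times the gradient of the cell's smoothed payoff in $(s_k,z_k)$.

Since $g\ge0$, the cheapest way to buy $n-1$ lots from the rivals is to buy one from each. One more lot costs $z'$, and one fewer saves $s'$. Given the perturbed bid $(\tilde s,\tilde z)=(s_k+X,z_k+Y)$, the buyer thus compares the three numbers

$$z',\qquad \tilde s,\qquad \tilde s+\tilde z-s',$$

which correspond to awarding the supplier zero, one and two lots. This gives the regions that define $P_1$ and $P_2$.

The payoffs in the three regions are $0$, $\tilde s-c_k$ and $\tilde s+\tilde z-v_k$. Their derivatives contribute $P_1+P_2$ to $S_k$ and $P_2$ to $Z_k$. The payoff also has three jumps:

- Raising $\tilde s$ across the boundary from one lot to none changes it by $-(z'-c_k)$.
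- Raising $\tilde z$ across the boundary from two lots to one changes it by $w_k-s'$.
- Raising either coordinate across the boundary from two lots to none changes it by $-(s'+z'-v_k)$.

Integrating these jumps against $\phi$ gives (4). ∎

**Proof of Lemma 2.** Let $\Phi$ be the standard normal distribution function. Conditioning on one coordinate gives

$$q_{01}=\psi_A(a)\,\Phi\Big(\frac{b-Ba/A}{\sigma\sqrt{\Delta/A}}\Big),\qquad q_{12}=\psi_D(b)\,\Phi\Big(\frac{a-Bb/D}{\sigma\sqrt{\Delta/D}}\Big).\tag{13}$$

The Gaussian tail bound gives

$$1-P_1-P_2\le\Pr(X>a)\le \frac{A\sigma^2}{a}\psi_A(a),\qquad P_2\le\Pr(Y<-b)\le\frac{D\sigma^2}{b}\psi_D(b).$$

The conditional density of either coordinate given the other is $O(1/\sigma)$. Hence

$$q_{02}=O(1/\sigma)\min\{\Pr(X>a),\Pr(Y<-b)\}=O(1/R)\min\{\psi_A(a),\psi_D(b)\}.$$

The coefficients $z'-c_k$ and $s'+z'-v_k$ are $O(1+a)$. For $a$ below a large constant they are bounded. Above that constant, $(1+a)\psi_A(a)\le\min\{\psi_A(a_k),\psi_D(b_0)\}$. This proves (i) and the first claim of (ii). The second claim follows because $z'-c_k\ge\mu>0$.

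If $s_k=y$, put all rivals in a cell with the smallest $z$. Then $a=g\le b$. Since $B\le A$, (13) gives $q_{01}\ge\psi_A(g)/2$. For large $R$ this proves the third claim.

For (iii), put all rivals in a cell $j$ with $s_j=y$. Then $b=b_k$ and $a-b=(z_j-z_k)+(y-s_k)$. This is nonnegative if $z_k$ is smallest. It is also nonnegative if $m_k$ is smallest, because then $z_j-z_k\ge-(B/A)(y-s_k)$. Since $B\le D$, (13) gives $q_{12}\ge\psi_D(b_k)/2$. ∎

**Proof of Lemma 3.** This is the usual martingale argument of stochastic approximation (Benaïm 1999).

The functions $\phi(u)$ and $\|\nabla\phi(u)\|$ are at most $\sigma^{-O(1)}e^{-\Omega(\|u\|^2/\sigma^2)}$. On the first set, the only unbounded coefficients in (4) are $O(1+a)$. They multiply $q_{01}$ and $q_{02}$, which together with their derivatives have Gaussian decay in $a$. On the second set, all coefficients are $O(g)$, and all $q_{ij}$ and their derivatives have Gaussian decay in $g$. As $s'$ and $z'$ are Lipschitz in $x$, the bounds on $V$ follow.

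Next we show that a perturbation $\varepsilon$ changes the realized payoff by $O(1+\|\varepsilon\|)$. On the first set, $|s_k|\le\Lambda$, and a winning second-lot price lies between $s_k+Y$ and $s'$. On the second set, the change equals $X$ unless $|X|+|Y|\ge g$, in which case $\|x\|=O(\|\varepsilon\|)$.

Therefore $x^{t+1}=x^t+(\eta_t/K)(V(x^t)+\xi_t)$, where the $\xi_t$ are martingale differences with conditional second moment $O(\sigma^{-2})$ while $x^t\in\mathcal R$. Let $E_t=\sum_{i<t}\eta_i\xi_i/K$, stopped when the iterates leave $\mathcal R$. Doob's inequality gives

$$\Pr\Big(\sup_t\|E_t\|>\zeta/2\Big)=O\Big(\zeta^{-2}\sigma^{-2}\sum_t\eta_t^2\Big)\le\epsilon.$$

The step condition also gives $\eta_t\|V\|\le\zeta/2$ on $\mathcal R$. The linear interpolation of the points $x^t-E_t$ at the times $\tau_t$ is the required path. ∎

**Proof of Lemma 4.** It suffices to consider sequences of states, with $\sigma\to0$, along which all ratios $d_l/d_k$ converge in $[0,\infty]$. By (11), every rival profile has $b=(1+o(1))d_k$, so $b/\sigma\to\infty$. For each profile, $a/b$ has a limit $t$. The largest of these limits is $\rho=\lim d_{\max}/d_k$, attained when all rivals are in a cell with the largest level.

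*The term $P_2$.* We have $P_2=\int_0^\infty q_{12}(a+u,b+u)\,du$. Since $B>D$, the factor $\Phi$ in (13) decreases in $u$. Thus $P_2\le(D\sigma^2/b)\,q_{12}=o(q_{12})$.

*The ratio $q_{02}/q_{12}$.* Let

$$J(\lambda,h)=\int_0^\infty\exp\Big(-\frac{2\lambda u+hu^2}{2\Delta\sigma^2}\Big)du.$$

This function decreases in $\lambda$, and $J(\lambda,h)\sim\Delta\sigma^2/\lambda$ when $\lambda/\sigma\to\infty$. Expanding the exponent of $\phi$ at $(a,-b)$ gives

$$q_{12}=\phi(a,-b)\,J(Bb-Da,\ D),\qquad q_{02}=\phi(a,-b)\,J\big((A-B)b-(B-D)a,\ \Sigma_{pp}\big).$$

There are three cases.

- If $t<B/D$, both first arguments of $J$ are positive and of order $b$. So $q_{02}/q_{12}\to r(t)$.
- If $t=B/D$, the argument for $q_{12}$ is $o(b)$, while that for $q_{02}$ is $(\Delta/D+o(1))b$. By the monotonicity of $J$, the ratio tends to zero.
- If $t>B/D$, then eventually $q_{12}\ge\psi_D(b)/2$ by (13), while $q_{02}=O(\sigma/b)\psi_D(b)$. The ratio again tends to zero.

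In all cases $q_{02}/q_{12}\to r(t)$.

*The dominant profiles.* By (13),

$$\log(\sigma q_{12})=-\frac{d_k^2}{2\sigma^2}\Big(\frac1D+\frac D\Delta\max\{B/D-t,\,0\}^2+o(1)\Big).$$

Profiles with $t<\min\{\rho,B/D\}$ therefore carry a vanishing share of $\langle q_{12}\rangle$. Since $r$ and the states are bounded, they contribute $o(\langle q_{12}\rangle)$ to $Z_k$.

If $\rho\ge B/D$, every remaining profile has $r(t)=0=r(\rho)$. If $\rho<B/D$, every remaining profile has $t=\rho$, and so $s'+z'=2m_*+d_{\max}+o(1)$ by (11). In both cases $s'=m_*+o(1)$. Substituting into (4) proves the lemma. ∎
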